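# On Class Invariance and the Symmetry of Inseparability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logics can be compared by the models they tell apart and by the classes of models they define. Wang and Dechesne connected the two comparisons by lifting equivalence of models to classes. For a logic with negation and conjunction, two compact classes are inseparable iff they contain a pair of equivalent models, and they have the same theory iff each model in either class has an equivalent in the other. In this paper, we derive both statements from a single three-sentence lemma. By the symmetry of inseparability, this lemma also does the work of the second half of the usual double compactness argument. We then obtain their comparison theorem for nested logics with negation and conjunction, and their bisimulation criterion for sets of pointed Kripke models.

## 1 Introduction

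A formula that defines a class of models tells each member of the class apart from each non-member. Conversely, a logic may tell all these pairs apart and still have no single formula that does so for all of them at once. This is the difference between *distinguishing power* and *expressive power*.

Wang and Dechesne [7] showed that compactness removes the difference. Their central result [7, Theorem 15] describes two logical relations between compact classes in terms of equivalence between their members. From it they derive that nested compact logics with negation and conjunction are equally expressive as soon as they are equally distinguishing [7, Theorem 18].

Our goal is a simpler proof. The observation behind it is that *a compact class can be shrunk to one of its models while staying inseparable from any given class*. Since nothing is assumed about the given class, and inseparability is symmetric, we can shrink first one class and then the other. Two inseparable models remain, and these are equivalent by definition.

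Section 2 fixes the definitions. Section 3 proves both theorems from the definitions alone and compares the proof with earlier ones. Section 4 applies the result to class bisimulation.

**Related work.** The shortest earlier argument we know is the classical double application of compactness. It is the closest to ours. Recent presentations, for classes defined by modal formulas, are [1, Proposition 3.1, Claim 1] and [5, Theorem 3], and they carry over directly to compact classes. A variant with two finite covers is the Separation Lemma of [6, Section 3.1]. The ingredients of our proof are also familiar. Keeping two theories inseparable while completing them is the method of the Henkin-style proof of Craig interpolation [3, Section 2.2]. Treating two compact sets one at a time is standard in topology, as in Wallace's generalized tube lemma [4, Chapter 5]. Our contribution is an arrangement of these ideas in which only one compactness argument has to be given.

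## 2 Preliminaries

We fix a class $\mathcal M$ of models, and all classes below are subclasses of it. A *logic* $L$ is a non-empty set of formulas with a two-valued semantics on $\mathcal M$, closed under $\neg$ and $\land$. The empty conjunction is read as a tautology $\neg(\varphi\land\neg\varphi)$. The formulas may also form a proper class, provided that compactness is then understood for arbitrary collections of formulas, as it is in the proofs of [7].

We write $M\equiv_L N$ if $M$ and $N$ satisfy the same $L$-formulas, and $\mathrm{Th}(\mathcal C)$ for the set of $L$-formulas true in every model of $\mathcal C$. A set $\Sigma\subseteq L$ is *satisfiable in* $\mathcal C$ if some model in $\mathcal C$ satisfies all of it. It is *finitely satisfiable in* $\mathcal C$ if each of its finite subsets is satisfiable in $\mathcal C$. The following notions are those of [7].

**Definition 1.** Let $\mathcal C,\mathcal D$ be classes and $\sim$ an equivalence relation on $\mathcal M$.

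- $\mathcal C$ is *$L$-compact* if every $\Sigma\subseteq L$ that is finitely satisfiable in $\mathcal C$ is satisfiable in $\mathcal C$. The logic $L$ is *compact* if $\mathcal M$ is $L$-compact.
- $\mathcal C\asymp_L\mathcal D$ (the classes are *inseparable*) if no $L$-formula is true throughout one of them and false throughout the other.
- $\mathcal C\sim_E\mathcal D$ if $M\sim N$ for some $M\in\mathcal C$ and some $N\in\mathcal D$.
- $\mathcal C\sim_A\mathcal D$ if every model in either class is $\sim$-related to some model in the other.

By definition, $\asymp_L$ is symmetric, and $\{M\}\asymp_L\{N\}$ means $M\equiv_L N$. Since a separating formula can be replaced by its negation, we also have

$$\mathcal C\asymp_L\mathcal D\iff\text{each formula of }\mathrm{Th}(\mathcal D)\text{ is satisfiable in }\mathcal C.\tag{$*$}$$

In particular, $\{M\}\asymp_L\mathcal D$ means $M\vDash\mathrm{Th}(\mathcal D)$.

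Two logics have the *same distinguishing power* if they induce the same equivalence on models. They have the *same expressive power* if their formulas define the same classes.

## 3 Class Invariance

Only one of the two classes in the following lemma needs to be compact.

**Lemma 2 (Shrinking).** *If $\mathcal C$ is $L$-compact and $\mathcal D$ is any class, then*

$$\mathcal C\asymp_L\mathcal D\iff\{M\}\asymp_L\mathcal D\ \text{ for some }M\in\mathcal C.$$

*Proof.* As $\mathrm{Th}(\mathcal D)$ is closed under finite conjunctions, $(*)$ says that the left side holds iff $\mathrm{Th}(\mathcal D)$ is finitely satisfiable in $\mathcal C$. By compactness, this holds iff some $M\in\mathcal C$ satisfies $\mathrm{Th}(\mathcal D)$. By $(*)$ again, that is the right side. ∎

We can now prove the main theorem, which is Theorem 15 of [7].

**Theorem 3.** *Let $L$ be closed under $\neg$ and $\land$, and let $\sim$ coincide with $\equiv_L$ on $\mathcal M$. For $L$-compact classes $\mathcal C$ and $\mathcal D$:*

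1. $\mathcal C\sim_A\mathcal D\iff\mathrm{Th}(\mathcal C)=\mathrm{Th}(\mathcal D)$;
2. $\mathcal C\sim_E\mathcal D\iff\mathcal C\asymp_L\mathcal D$.

*Proof.* For any model $M$, Lemma 2 applied to the pair $(\mathcal D,\{M\})$ gives, by symmetry of $\asymp_L$,

$$\{M\}\asymp_L\mathcal D\iff M\sim N\ \text{ for some }N\in\mathcal D.$$

The left side holds for *some* $M\in\mathcal C$ iff $\mathcal C\asymp_L\mathcal D$, by Lemma 2. This is (2).

It holds for *all* $M\in\mathcal C$ iff $\mathrm{Th}(\mathcal D)\subseteq\mathrm{Th}(\mathcal C)$, by $(*)$. Together with the same statement for $\mathcal C$ and $\mathcal D$ exchanged, this is (1). ∎

**Remark 4.** The standing assumption stated in [7] mentions only conjunction, although the definition of $\asymp_L$ there is written with $\neg$. Negation cannot be omitted from the hypotheses. Take the subsets of $\{p,q\}$ as models and the non-empty conjunctions of $p$ and $q$ as formulas. Let

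$$\mathcal C=\{\emptyset,\{p,q\}\},\qquad \mathcal D=\{\{p\},\{q\}\}.$$

Both classes are finite, hence compact. They are inseparable, since no formula has a constant value on $\mathcal C$, and both have the empty theory. Yet the four models are pairwise inequivalent, so both parts of the theorem fail.

The comparison of logics [7, Theorem 18] follows by applying Theorem 3 to a class and its complement.

**Theorem 5.** *Let $L_1\subseteq L_2$ be logics, both closed under $\neg$ and $\land$.*

1. *Every $L_2$-compact class is $L_1$-compact.*
2. *If $L_2$ is compact, then $L_1$ and $L_2$ have the same distinguishing power iff they have the same expressive power.*
3. *If $L_1$ and $L_2$ have the same distinguishing power, then $L_2$ is strictly more expressive than $L_1$ iff it defines a class that is neither $L_2$-compact nor $L_1$-definable.*

*Proof.* Statement (1) and the right-to-left directions of (2) and (3) are immediate. For the rest, assume that $\equiv_{L_1}$ and $\equiv_{L_2}$ coincide. Let $\varphi\in L_2$ define $\mathcal C$, so that $\neg\varphi$ defines $\overline{\mathcal C}=\mathcal M\setminus\mathcal C$. No model in $\mathcal C$ is $L_1$-equivalent to a model in $\overline{\mathcal C}$. So if both classes are $L_2$-compact, then by (1) and Theorem 3(2) some $L_1$-formula separates them. That formula or its negation defines $\mathcal C$.

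For (2), both classes are indeed $L_2$-compact: if $\Sigma$ is finitely satisfiable in $\mathcal C$, apply compactness of $L_2$ to $\Sigma\cup\{\varphi\}$, and likewise for $\overline{\mathcal C}$ with $\neg\varphi$.

For (3), take $\varphi$ such that $\mathcal C$ is not $L_1$-definable. Then $\overline{\mathcal C}$ is not $L_1$-definable either, and by the first paragraph one of the two is not $L_2$-compact. ∎

**Discussion.** The earlier proofs of Theorem 3(2) each contain two separate compactness arguments.

- The proof in [7] first establishes a lemma about a class and a single model. It then chooses a formula $\varphi_N$ for every $N\in\mathcal D$ and argues by compactness again for the set of chosen formulas. It uses three arguments by contradiction.
- The covering proof [6] chooses a separating formula for every pair of models. It extracts finite conjunctions in one round and a finite disjunction in another.
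- The double compactness proof [1,5], in our notation, verifies that $\mathrm{Th}(\mathcal D)$ is finitely satisfiable in $\mathcal C$ and obtains a model $M$. It then verifies that $\mathrm{Th}(\{M\})$ is finitely satisfiable in $\mathcal D$. For this it negates a hypothetical unsatisfiable conjunction, places the negation in $\mathrm{Th}(\mathcal D)$, and contradicts the choice of $M$.

Our proof finds the same two models as the last of these, but the second verification is no longer needed. Once the outcome of the first is recorded as $\{M\}\asymp_L\mathcal D$, the second is just the first with $(\mathcal D,\{M\})$ in place of $(\mathcal C,\mathcal D)$. No family of formulas is chosen, and no argument by contradiction occurs. Both parts of the theorem, in both directions, are read off from one equivalence.

The lemma is still invoked once for each class, and neither compactness hypothesis can be dropped. In propositional logic, let $\mathcal C$ consist of the valuations that make exactly one of $p_0,p_1,\dots$ true, and let $\mathcal D$ consist of the valuation that makes none true. A formula mentions finitely many letters, so $\mathcal C\asymp_L\mathcal D$. The class $\mathcal D$ is compact, but there is no equivalent pair.

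## 4 Application: Class Bisimulation and Modal Logic

We now take $L$ to be basic modal logic $\mathit{ML}$ on pointed Kripke models, and recover the bisimulation criterion of [7, Theorem 31]. Nothing in Section 3 depends on this section.

### 4.1 Standard Bisimulation

Write $\leftrightarrow$ for bisimilarity. A Kripke model is *m-saturated* if, for each world, every set of formulas that is finitely satisfiable among its successors is satisfiable among them. For a Kripke model $K$, let $V(\varphi)$ be the set of worlds where $\varphi$ holds. Let $\mathfrak{ue}(K)$ be its ultrafilter extension, whose worlds are the ultrafilters over the worlds of $K$. We use the following facts from [2, Chapter 2].

- (a) Truth of modal formulas is invariant under disjoint unions.
- (b) $\mathfrak{ue}(K),u\vDash\varphi$ iff $V(\varphi)\in u$.
- (c) $\mathfrak{ue}(K)$ is m-saturated.
- (d) On m-saturated pointed models, $\leftrightarrow$ coincides with $\equiv_{\mathit{ML}}$.

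### 4.2 Class Bisimulation

Let $\mathcal C$ be a set of pointed models, $K$ their disjoint union, and $S$ the set of their designated points in $K$. Put

$$\mathfrak{ue}(\mathcal C)=\{(\mathfrak{ue}(K),u)\mid S\in u\},$$

with $\mathfrak{ue}(\emptyset)=\emptyset$. This is Definition 29 of [7], since an ultrafilter contains $S$ iff all its members meet $S$. We require $\mathcal C$ to be a set so that $K$ exists.

**Theorem 6.** *For sets $\mathcal C,\mathcal D$ of pointed Kripke models, $\mathcal C\asymp_{\mathit{ML}}\mathcal D$ iff $\mathfrak{ue}(\mathcal C)\leftrightarrow_E\mathfrak{ue}(\mathcal D)$.*

*Proof.* By (b) and the ultrafilter theorem, $\Sigma$ is satisfiable in $\mathfrak{ue}(\mathcal C)$ iff $\{S\}\cup\{V(\varphi)\mid\varphi\in\Sigma\}$ has the finite intersection property. By (a), this holds iff $\Sigma$ is finitely satisfiable in $\mathcal C$.

Hence the same finite sets are satisfiable in $\mathcal C$ and in $\mathfrak{ue}(\mathcal C)$, and $\mathfrak{ue}(\mathcal C)$ is $\mathit{ML}$-compact. The same holds for $\mathcal D$. Inseparability depends only on which formulas are satisfiable in each class, so $\mathcal C\asymp_{\mathit{ML}}\mathcal D$ iff $\mathfrak{ue}(\mathcal C)\asymp_{\mathit{ML}}\mathfrak{ue}(\mathcal D)$. By (c) and (d), Theorem 3(2) applies, with $\mathcal M$ the class of m-saturated pointed models and $\sim$ bisimilarity. ∎

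## 5 Conclusion and Future Work

In this paper, we reduced class invariance on compact classes, for logics with negation and conjunction, to one shrinking lemma. Compactness enters only in that lemma, and symmetry supplies the other half of the classical argument. The proof of Theorem 3 uses nothing else about the two classes. For logics that are not compact, or that are interpreted only on finite models, it may therefore be useful to look for other structural conditions under which a class can be shrunk in this way.

## References

1. N. Bezhanishvili, B. ten Cate, and R. Iemhoff. Six proofs of interpolation for the modal logic K. arXiv:2510.16398, 2025.
2. P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
3. C. C. Chang and H. J. Keisler. *Model Theory*. North-Holland, third edition, 1990.
4. J. L. Kelley. *General Topology*. Van Nostrand, 1955.
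5. A. Kurucz, F. Wolter, and M. Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805, 2025.
6. K. Tent and M. Ziegler. *A Course in Model Theory*. Cambridge University Press, 2012.
7. Y. Wang and F. Dechesne. On expressive power and class invariance. arXiv:0905.4332, 2009.
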